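# Optimal exact regularization over arbitrary convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact regularization is usually associated with linear programs and other problems that have sharp minima. This paper shows that it is available on every compact convex set. A single strongly convex regularizer, built from the feasible set alone, preserves the solution for almost every linear cost once its strength $\varepsilon$ is small enough. For a standard Gaussian cost it succeeds with probability at least $\exp(-\varepsilon w-\varepsilon^2R^2/2)$, where $w$ is the Gaussian width of the set and $R$ is its circumradius. On a polytope, no regularizer of the same modulus succeeds with probability above $\exp(-\varepsilon w+2\varepsilon^2R^2)$. On a general set, the construction is optimal to first order in $\varepsilon$. This regularizer is NP-hard to evaluate, but a multiscale variant is tractable and fails with probability $O(\varepsilon w)$. Bounded, strictly feasible semidefinite programs also admit a closed-form regularizer that is exact for almost every cost.

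## 1. Introduction

A strongly convex penalty makes the solution of an optimization problem a Lipschitz function of its cost vector. The usual price is a bias in the solution. Mangasarian and Meyer [18] showed that linear programs do not pay this price when the penalty is weak enough. We ask which feasible sets allow such unbiased stabilization, and how strong it can be when the penalty is chosen as well as possible.

Let $K\subset\mathbb R^n$ be a compact convex set with at least two points. Consider

$$\text{minimize}\ \{-c\cdot x \mid x\in K\} \tag{$P_0$}$$

and, for $\varepsilon>0$,

$$\text{minimize}\ \{-c\cdot x+\varepsilon\psi(x) \mid x\in K\}. \tag{$P_\varepsilon$}$$

Call $\psi:K\to(-\infty,\infty]$ *admissible* if it is proper and lower semicontinuous and $\psi-\frac12\|\cdot\|^2$ is convex. Then $P_\varepsilon$ has a unique solution $x_\varepsilon(c)$, which is $1/\varepsilon$-Lipschitz in $c$. The regularizer may depend on $K$, but not on $c$.

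Let $\mathrm{ER}(\varepsilon)$ be the event that $P_0$ has a unique solution $x^\star$ and $x_\varepsilon=x^\star$. It implies $\mathrm{ER}(\varepsilon')$ for $0<\varepsilon'<\varepsilon$. The *threshold* $\bar\varepsilon(c)$ is the supremum of the strengths at which it occurs, or zero if there are none. We say that $\psi$ is *exact* for $c$ if $\bar\varepsilon(c)>0$.

Friedlander, Kubal, Plan, and Scott [11] began the average-case study of this event, with a polytope, a given regularizer, and the cost $g\sim\mathcal N(0,I_n)$. Their method sums Gaussian measures of inner cones over the vertices, and they leave open its extension to quadratic and semidefinite constraints. We treat all compact convex sets. Our positive results also allow smoothed costs

$$c=\bar c+\sigma g,\qquad \bar c\in\mathbb R^n,\quad \sigma>0.$$

### 1.1. Convex geometry and Gaussian width

Write $\gamma$ for the standard Gaussian measure, $\phi$ for its density, and $N(x)$ for the normal cone of $K$ at $x$. The support function and the Gaussian width are

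$$h(c):=\max_{z\in K}c\cdot z,\qquad w:=\mathbb E\,h(g).$$

Let $R$ be the radius of the smallest ball containing $K$. We place the origin at the center of this ball, which belongs to $K$. Some $z\in K$ has norm $R$, and $h(g)\ge(g\cdot z)_+$, so

$$R\le\sqrt{2\pi}\,w. \tag{1.1}$$

For almost every $c$, problem $P_0$ has the unique solution $x^\star(c)=\nabla h(c)$, an extreme point of $K$. We denote the optimality gap by

$$\Delta(z):=c\cdot(x^\star-z).$$

By Alexandrov's theorem [22, Theorem 13.51], at almost every $c$ there is a matrix $\nabla^2h(c)\succeq0$ that gives both a second-order expansion of $h$ and a first-order expansion of $x^\star$. Define the *singular width*

$$w_{\mathrm s}:=w-\mathbb E\operatorname{tr}\nabla^2h(g).$$

We show in Section 5 that $0\le w_{\mathrm s}\le w$. For a polytope, $\nabla^2h=0$ almost everywhere and $w_{\mathrm s}=w$.

### 1.2. Optimal regularizers and Gaussian measure

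**Theorem 1.1 (Optimal exact regularization).** *The following hold for every such set $K$.*

1. *There is an admissible regularizer $\psi_K$ that is exact for almost every cost and satisfies, for all $\bar c$, $\sigma$, and $\varepsilon$,*
$$\mathbb P(\mathrm{ER}(\varepsilon))\ge\exp\Big(-\frac{\varepsilon w}{\sigma}-\frac{\varepsilon^2R^2}{2\sigma^2}\Big).$$

2. *Let $c=g$. If $K$ is a polytope, then every admissible regularizer satisfies*
$$\mathbb P(\mathrm{ER}(\varepsilon))\le\exp(-\varepsilon w+2\varepsilon^2R^2).$$
*For general $K$, the infimum of $\mathbb P(\mathrm{ER}^c(\varepsilon))$ over admissible regularizers is $\varepsilon w_{\mathrm s}+o(\varepsilon)$ as $\varepsilon\downarrow0$, and $\psi_K$ attains this rate.*

3. *There is an admissible regularizer, built from $K$ and a random basis independent of $c$, that satisfies, for all $\bar c$, $\sigma$, and $\varepsilon$,*
$$\mathbb P(\mathrm{ER}^c(\varepsilon))\le1000\,\varepsilon w/\sigma.$$
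*Given a ball of radius $R_0$ containing $K$, its value at any point can be found to within $3nR_0^24^{-J}$ from $8nJ$ linear optimization problems, each over $O(J^2)$ scaled copies of $K$.*

The three parts follow from Theorems 2.2, 2.4, and 3.3. Standard regularizers have no comparable guarantee.

**Proposition 1.2 (Failure of standard regularizers).** *Let $c=g$.*

1. *Let $\psi$ be convex and differentiable on $\mathbb R^n$. For almost every $p\in\mathbb R^n$, the following holds almost surely: if $x^\star$ solves $P_\varepsilon$ with the regularizer $\psi(x)+p\cdot x$ for some $\varepsilon>0$, then $N(x^\star)$ is $n$-dimensional.*

2. *For each $k\ge2$ there is a polytope with $O(k)$ facets in dimension $O(k)$, and with $w\le3$, on which $\psi=\frac12\|\cdot\|^2$ satisfies $\mathbb P(\mathrm{ER}(2^{-k/2}))\le52\cdot2^{-k/2}$.*

Thus, on a set without vertices, a quadratic penalty with a generic center is almost surely inexact. On a linear program its threshold can be exponentially small, even where Theorem 1.1 gives a threshold of constant order.

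### 1.3. Summary of contributions

1. *A regularizer for every convex set.* Proposition 2.1 constructs $\psi_K$ and identifies its threshold with the modulus of quadratic growth of $P_0$. Theorem 2.2 bounds the distribution of this threshold.

2. *Limits for all regularizers.* Lemma 2.3 replaces the sum over inner cones by an integral that is valid on curved sets. It yields Theorem 2.4, a converse that covers every Lipschitz solution map.

3. *Tractability.* Theorem 3.3 gives a computable regularizer whose failure probability under $c=g$ is optimal on every polytope, up to an absolute constant.

4. *Semidefinite constraints.* Theorem 4.1 gives a regularizer in closed form, with an explicit lower bound on its threshold.

All proofs are collected in Section 5.

### 1.4. Recent work

Friedlander and Tseng [12] characterize exact regularization of convex programs by a multiplier condition. They also show that a weak sharp minimum is, in a suitable sense, close to necessary. Proposition 2.1 shows that quadratic growth is enough when the regularizer is adapted to the feasible set. González-Sanz and Nutz [13] determine the deterministic threshold for quadratically regularized linear programs.

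The bound in [11, Corollary 2.2] is $\exp(-\varepsilon B\sqrt n-\varepsilon^2B^2/2)$. It assumes that, at every vertex, some subgradient of norm at most $B$ lies in the normal cone. The closest later result is due to Friedlander [10]. For a centered quadratic penalty on a 0/1 polytope, he proves a smoothed bound in terms of the Gaussian width, and an exponential limit law for families that include the assignment problem. On those polytopes $\psi_K$ coincides with his penalty up to a constant, and Theorem 2.2 recovers [10, (3.8)]. Both papers study a prescribed regularizer on a polytope.

Several ingredients come from elsewhere. Lim and McCann [17] study the maximal variance function that defines $\psi_K$. The conjugate of $\varepsilon\psi_K$ is a Lasry–Lions envelope [16] of $h$, or an upper compensated convex transform [24]. Azagra and Hajłasz [1] prove the related qualitative fact that a convex function agrees locally with a $C^{1,1}$ convex function outside a set of small measure. Our contact-set arguments follow the Alexandrov–Bakelman–Pucci method [6]. The Gaussian shift and the use of Jensen's inequality follow [10, 11], and the rotation in Lemma 3.2 is the device of Maurey and Pisier [20].

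## 2. Inner set bounds

### 2.1. The variance regularizer

For $x\in K$, let $\mathcal Z(x)$ be the set of finitely supported random vectors in $K$ with mean $x$. The concave envelope of a continuous function $f$ on $K$ is

$$\operatorname{cav}f(x):=\max_{Z\in\mathcal Z(x)}\mathbb Ef(Z).$$

Its graph is the upper boundary of the compact convex set $\operatorname{conv}\{(z,f(z))\mid z\in K\}$. It is therefore concave and upper semicontinuous. Define

$$\psi_K(x):=-\tfrac12\max_{Z\in\mathcal Z(x)}\mathbb E\|Z-x\|^2=\tfrac12\|x\|^2-\tfrac12\operatorname{cav}(\|\cdot\|^2)(x). \tag{2.1}$$

The second expression shows that $\psi_K$ is admissible. The first shows that it vanishes at every extreme point, so it favors no candidate solution over another. If the extreme points lie on a sphere centered at $a$, then $\psi_K$ equals $\frac12\|\cdot-a\|^2$ up to a constant.

When $P_0$ has a unique solution, its modulus of quadratic growth is

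$$\mu(c):=\inf_{z\in K\setminus\{x^\star\}}\frac{2\Delta(z)}{\|z-x^\star\|^2}.$$

Otherwise, set $\mu(c)=0$. The *inner set* $I_\varepsilon:=\{c\mid\mu(c)\ge\varepsilon\}$ is closed, by compactness of $K$. It takes the place of the union of inner cones in [11].

**Proposition 2.1 (Threshold of the variance regularizer).** *For $\psi_K$, the event $\mathrm{ER}(\varepsilon)$ occurs if and only if $c\in I_\varepsilon$. Hence $\bar\varepsilon(c)=\mu(c)$. Every admissible regularizer that is finite and constant on the extreme points of $K$ satisfies $\bar\varepsilon(c)\le\mu(c)$.*

**Theorem 2.2 (Gaussian measure of the inner set).** *For $c=\bar c+\sigma g$,*

$$\mathbb P(c\in I_\varepsilon)\ge\exp\Big(-\frac{\varepsilon w}{\sigma}-\frac{\varepsilon^2R^2}{2\sigma^2}\Big).$$

*In particular, $\mu(c)>0$ for almost every $c$.*

### 2.2. Bounds for every regularizer

In this subsection $c=g$. The only property of regularization that we use is the Lipschitz continuity of $x_\varepsilon$. The *agreement set* of a map $F:\mathbb R^n\to\mathbb R^n$ consists of the costs $c$ for which $F(c)$ is the unique solution of $P_0$. With $\kappa_i(c)$ the eigenvalues of $\nabla^2h(c)$, define

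$$L_\varepsilon(c):=\exp\big(\varepsilon h(c)-\tfrac12\varepsilon^2\|x^\star(c)\|^2\big)\prod_{i=1}^n(1-\varepsilon\kappa_i(c))_+.$$

**Lemma 2.3 (Weighted measure of an agreement set).** *The agreement set $E$ of any $1/\varepsilon$-Lipschitz map satisfies*

$$\int_EL_\varepsilon\,d\gamma\le1.$$

*Equality holds for the map $x_\varepsilon$ generated by $\psi_K$.*

Thus $\psi_K$ exactly maximizes a weighted measure of the agreement set. Estimating the weight gives the converse.

**Theorem 2.4 (Optimality).** *Let $p(\varepsilon)$ be the supremum of $\gamma(E)$ over the agreement sets of all $1/\varepsilon$-Lipschitz maps.*

1. *If $K$ is a polytope, then*
$$e^{-\varepsilon w-\varepsilon^2R^2/2}\le\gamma(I_\varepsilon)\le p(\varepsilon)\le e^{-\varepsilon w+2\varepsilon^2R^2},$$
*and $1-p(\varepsilon)\ge\frac13\min\{\varepsilon w,\,1/(8\pi)\}$.*

2. *For every $K$,*
$$\lim_{\varepsilon\downarrow0}\frac{1-p(\varepsilon)}{\varepsilon}=\lim_{\varepsilon\downarrow0}\frac{1-\gamma(I_\varepsilon)}{\varepsilon}=w_{\mathrm s}.$$

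Setting $\varepsilon=t/w$ in the first part gives a limit law.

**Corollary 2.5 (The optimal phase transition).** *Along any sequence of polytopes with $R/w\to0$, the scaled threshold $w\bar\varepsilon$ of $\psi_K$ converges in distribution to a standard exponential variable. For each $t>0$, every sequence of admissible regularizers satisfies $\limsup\mathbb P(\mathrm{ER}(t/w))\le e^{-t}$.*

In particular, on the cube and the Birkhoff polytope, the quadratic penalty is asymptotically optimal among all admissible regularizers.

## 3. Tractable bounds via directional decomposition

If $K=-K$, then $-2\psi_K(0)=\max_{z\in K}\|z\|^2$. Computing this value is NP-hard even for parallelotopes [4]. We therefore split the variance along an orthonormal basis. For a unit vector $e$, let

$$V_e(x):=\max_{Z\in\mathcal Z(x)}\operatorname{Var}(e\cdot Z).$$

Two obstacles remain. First, $V_e+(e\cdot x)^2$ is the concave envelope of $(e\cdot x)^2$, and maximizing a rank-one convex quadratic plus a linear function over a polytope is still NP-hard [19]. Uniform discretization, as in [23], has cost polynomial in the inverse accuracy rather than in its logarithm. Second, summing $n$ separate bounds may lose a factor of $n$.

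### 3.1. Multiscale construction

Suppose first that $K$ lies in the ball of radius $\frac12$ about the origin. For $j\ge1$, set

$$a_j:=2-\frac1{j+1},\qquad D_j:=2^{-j}\mathbb Z\cap[-\tfrac12,\tfrac12],$$

$$G_j:=\Big\{\frac{2^{-k}i}{2j+4}\ \Big|\ i,k\in\mathbb Z,\ 0\le k\le j,\ |i|\le2j+4\Big\}.$$

For $\tau\in D_j$, define the convex piecewise linear function

$$q_{j,\tau}(t):=2\tau t-\tau^2+4^{-j}+a_{j+1}\max_{s\in G_j}\big(2s(t-\tau)-s^2\big).$$

Let $F_{j,\tau}$ be the concave envelope of $z\mapsto q_{j,\tau}(e\cdot z)$ on $K$, and put

$$\psi_e(x):=\tfrac12(e\cdot x)^2-\tfrac12\inf_{j\ge1,\ \tau\in D_j}F_{j,\tau}(x). \tag{3.1}$$

If $K$ instead lies in a known ball with center $b$ and radius $R_0$, apply the construction to $(K-b)/(2R_0)$ and multiply by $4R_0^2$.

Level $j$ contains exponentially many functions. The coefficients $a_j$ increase, however, so a finer level charges slightly more for variance. As a result, at most eight functions per level can matter at a given point.

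**Lemma 3.1 (Directional regularizers).** *The function $\psi_e(x)-\frac12(e\cdot x)^2$ is convex and lower semicontinuous on $K$, and*

$$-V_e\le\psi_e\le0.$$

*For each $x\in K$ and $J\ge1$, the value $\psi_e(x)$ is determined to within $3R_0^24^{-J}$ by the optimal values of at most $8J$ explicit programs*

$$\max\Big\{\sum_{i=1}^r(\alpha_i\,e\cdot y_i+\beta_i\lambda_i)\ \Big|\ \lambda_i\ge0,\ y_i\in\lambda_iK,\ \sum_iy_i=x,\ \sum_i\lambda_i=1\Big\}, \tag{3.2}$$

*where $r\le(J+1)(4J+9)$.*

Program (3.2) is the disjunctive formulation of Balas [2]. It is a linear, second-order cone, or semidefinite program whenever $K$ is described by constraints of that type.

### 3.2. Application to exact regularization

When $P_0$ has a unique solution, define

$$M(c,\theta):=\sup_{z\in K\setminus\{x^\star\}}\frac{(\theta\cdot(z-x^\star))^2}{2\Delta(z)}\qquad(\theta\in\mathbb R^n).$$

This is the inverse modulus of growth in the direction $\theta$.

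**Lemma 3.2 (Growth in a random direction).** *Let $c=\bar c+g$, and let $\theta\sim\mathcal N(0,I_n)$ be independent of $g$. Then, for all $\lambda>0$,*

$$\mathbb P(M(c,\theta)>\lambda)\le\pi w/\lambda.$$

**Theorem 3.3 (A tractable regularizer of optimal order).** *For every orthonormal basis $e_1,\dots,e_n$, the regularizer $\widehat\psi:=\sum_i\psi_{e_i}$ is admissible and satisfies $\bar\varepsilon(c)\ge\mu(c)/(2n)$. If the basis is Haar distributed and independent of $c=\bar c+\sigma g$, then*

$$\mathbb P(\mathrm{ER}^c(\varepsilon))\le1000\,\varepsilon w/\sigma,$$

*where the probability is over the basis and the cost. The bound persists if the basis is rounded, independently of $c$, to an orthonormal basis within Frobenius distance $1/50$.*

The last assertion allows a rational basis. For a rational polytope, the programs (3.2) are then rational linear programs, and $\widehat\psi(x)$ can be computed to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$. By Theorem 2.4(1), its failure probability under $c=g$ is within an absolute constant of the best possible, for every polytope and every $\varepsilon$.

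## 4. Semidefinite constraints

Let

$$K=\Big\{x\ \Big|\ S(x):=A_0+\sum_{i=1}^nx_iA_i\succeq0\Big\}$$

be bounded, where the $A_i$ are symmetric $m\times m$ matrices and $S(x)\succ0$ for some $x$. Boundedness makes $A_1,\dots,A_n$ linearly independent.

Let $x_0$ maximize $\log\det S$ on $K$, and replace $S(x)$ by $S(x_0)^{-1/2}S(x)S(x_0)^{-1/2}/m$. This leaves $K$ unchanged. The optimality condition at $x_0$ gives the normalization

$$\operatorname{tr}A_0=1,\qquad\operatorname{tr}A_1=\dots=\operatorname{tr}A_n=0. \tag{4.1}$$

Where $S(x)\succ0$, define

$$\psi_S(x):=-\tfrac12\operatorname{tr}\big(H(x)^{-1}\big),\qquad H(x)_{ij}:=\operatorname{tr}\big(A_iS(x)^{-1}A_j\big). \tag{4.2}$$

Extend $\psi_S$ to $K$ by taking its lower semicontinuous closure.

Given a solution $x^\star$ of $P_0$, a *dual solution* is a matrix $Y\succeq0$ such that $\Delta(z)=\operatorname{tr}(YS(z))$ for all $z$. It is *strictly complementary* if $\ker Y=\operatorname{range}S(x^\star)$.

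**Theorem 4.1 (Exact regularization of semidefinite programs).** *The regularizer $\psi_S$ is admissible. Let $Y$ be a dual solution, and set $\Gamma_{ij}:=\operatorname{tr}(A_iYA_j)$. If $\Gamma$ is nonsingular, then*

$$\bar\varepsilon(c)\ge\frac{2}{\operatorname{tr}(\Gamma^{-1})}.$$

*The matrix $\Gamma$ is nonsingular whenever $x^\star$ is unique and $Y$ is strictly complementary. In particular, $\psi_S$ is exact for almost every cost.*

## 5. Proofs

Dividing $c$ and $\varepsilon$ by $\sigma$ changes neither $x^\star$ nor $x_\varepsilon$, so we take $\sigma=1$.

We use the area formula [8, Section 3.3]: for a Lipschitz map $T:\mathbb R^n\to\mathbb R^n$, a Borel set $E$, and a Borel function $f\ge0$,

$$\int_Ef(T(c))\,|\det DT(c)|\,dc=\int_{\mathbb R^n}f(v)\,\#\big(E\cap T^{-1}(v)\big)\,dv. \tag{5.1}$$

We also use two Gaussian inequalities [5, Theorems 3.20 and 5.5]. The Poincaré inequality states that $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$. The concentration inequality states that $\mathbb Ee^{f(g)}\le e^{\mathbb Ef(g)+\ell^2/2}$ when $f$ is $\ell$-Lipschitz.

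**Proof of Proposition 1.2.** (1) If $x^\star$ solves both problems, then $g$ and $g-\varepsilon(\nabla\psi(x^\star)+p)$ lie in $N(x^\star)$. Hence

$$p\in\operatorname{span}N(x^\star)-\nabla\psi(x^\star).$$

For each fixed $g$ with $\dim N(x^\star)<n$, this confines $p$ to a null set. Fubini's theorem gives the claim.

(2) Put $\ell=2^k$, $\varepsilon=2^{-k/2}$, and $D=\operatorname{diag}(2,1)$. Let $\Pi$ be a regular $\ell$-gon inscribed in the unit circle, and consider first the polygon $D\Pi$. Its width is at most $\mathbb E\|Dg\|\le\sqrt5$.

Suppose that $\mathrm{ER}(\varepsilon)$ occurs at the vertex $Dv$, where $v=(\cos\alpha,\sin\alpha)$. Then $Dg$ and $Dg-\varepsilon D^2v$ lie in the normal cone of $\Pi$ at $v$, which has half-angle $\pi/\ell$. Comparing their components orthogonal to $v$ gives

$$\tfrac32\varepsilon|\sin2\alpha|\le\frac\pi\ell\,(4\|g\|+4\varepsilon).$$

Let $\vartheta$ and $\beta$ be the polar angles of $g$ and $Dg$. Then

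$$|\sin2\vartheta|\le2|\sin2\beta|\le2|\sin2\alpha|+\frac{4\pi}\ell\le\frac{30+17\|g\|}{\ell\varepsilon}.$$

The angle $\vartheta$ is uniform and independent of $\|g\|$, and $\mathbb P(|\sin2\vartheta|\le t)\le t$. Since $\mathbb E\|g\|=\sqrt{\pi/2}$, we obtain $\mathbb P(\mathrm{ER}(\varepsilon))<52/(\ell\varepsilon)$.

A regular $\ell$-gon is an affine image of a polytope with $O(\log\ell)$ facets [3, 9]. Write $D\Pi=B(Q)$, with $B$ affine and $Q\subset\mathbb R^{O(k)}$ such a polytope. Let $Q_\eta=\{(B(y),\eta y)\mid y\in Q\}$, translated to have its circumcenter at the origin.

As $\eta\downarrow0$, the sets $Q_\eta$ converge to $D\Pi\times\{0\}$ in the Hausdorff metric. Their widths converge, and almost surely so do $x^\star$ and $x_\varepsilon$. If the two limits differ, then $x^\star\ne x_\varepsilon$ for all small $\eta$. By Fatou's lemma, some $Q_\eta$ has the required properties. ∎

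**Proof of Proposition 2.1.** Let $c\in I_\varepsilon$ and $z\in K$. Every $Z\in\mathcal Z(z)$ satisfies

$$\tfrac\varepsilon2\,\mathbb E\|Z-z\|^2\le\tfrac\varepsilon2\,\mathbb E\|Z-x^\star\|^2\le\mathbb E\Delta(Z)=\Delta(z).$$

Thus $\Delta+\varepsilon\psi_K\ge0$ on $K$. This function vanishes at the extreme point $x^\star$, so $x^\star$ solves $P_\varepsilon$.

Conversely, let $\psi$ be admissible, and finite and constant on the extreme points. If $\mathrm{ER}(\varepsilon)$ occurs, strong convexity gives

$$\Delta(z)+\varepsilon\psi(z)\ge\varepsilon\psi(x^\star)+\tfrac\varepsilon2\|z-x^\star\|^2\qquad(z\in K).$$

The concave function $\Delta(z)-\frac\varepsilon2\|z-x^\star\|^2$ is therefore nonnegative at every extreme point, and hence on $K$. This says that $c\in I_\varepsilon$. ∎

**Proof of Theorem 2.2.** Define $T(c):=c-\varepsilon x^\star(c)$ on $I_\varepsilon$. Let $c,c'\in I_\varepsilon$ have solutions $x,x'$. Adding their growth inequalities gives $(c-c')\cdot(x-x')\ge\varepsilon\|x-x'\|^2$, so

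$$\|T(c)-T(c')\|^2\le\|c-c'\|^2-\varepsilon^2\|x-x'\|^2.$$

Thus $T$ is 1-Lipschitz and does not increase Lebesgue measure.

For $v\in\mathbb R^n$, let $z(v)$ maximize $v\cdot z+\frac\varepsilon2\|z\|^2$ over $K$. Each maximizer is a subgradient of the optimal value, which is convex in $v$. Hence $z(v)$ is unique and Borel measurable on a set of full measure. Its defining inequality rearranges to

$$(v+\varepsilon z(v))\cdot(z(v)-z)\ge\tfrac\varepsilon2\|z-z(v)\|^2\qquad(z\in K).$$

Therefore $\Phi(v):=v+\varepsilon z(v)$ lies in $I_\varepsilon$, and $T(\Phi(v))=v$.

For every Borel set $B\subset I_\varepsilon$ we have $\Phi^{-1}(B)\subset T(B)$, so $\Phi^{-1}(B)$ has Lebesgue measure at most that of $B$. Consequently, with $\zeta:=z(\bar c+g)$,

$$\mathbb P(c\in I_\varepsilon)\ge\int\phi(\Phi(v)-\bar c)\,dv=\mathbb E\,e^{-\varepsilon g\cdot\zeta-\varepsilon^2\|\zeta\|^2/2}\ge e^{-\varepsilon^2R^2/2}\,\mathbb E\,e^{-\varepsilon h(g)}.$$

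Jensen's inequality gives the bound. Letting $\varepsilon\downarrow0$ gives the last assertion. ∎

**Proof of Lemma 2.3.** Let $F$ be the map. Almost every point of $E$ is a density point of $E$ at which both $F$ and $x^\star$ have first-order expansions. At such a point $DF=\nabla^2h$, and hence $0\preceq\nabla^2h\preceq I/\varepsilon$.

For $0<s\le\varepsilon$, put $T_s(c):=c-sF(c)$. Since $c\cdot x^\star(c)=h(c)$,

$$\phi(T_s(c))\,|\det DT_s(c)|=L_s(c)\,\phi(c)\quad\text{for almost every }c\in E.$$

If $s<\varepsilon$, then $sF$ is a strict contraction and $T_s$ is injective. Formula (5.1) gives $\int_EL_s\,d\gamma\le1$. Let $s\uparrow\varepsilon$ and apply Fatou's lemma.

For $\psi_K$, Proposition 2.1 gives $E=I_\varepsilon$. The previous proof shows that $T_\varepsilon$ maps $I_\varepsilon$ onto $\mathbb R^n$. Formula (5.1) then gives the reverse inequality. ∎

**Proof of Theorem 2.4.** (1) The first two inequalities follow from Theorem 2.2 and Proposition 2.1. For the third, keep the notation of the previous proof, with $s<\varepsilon$. For $c\in E$, write $x=x^\star(c)$ and $v=T_s(c)=c-sx$. Since $h$ is $R$-Lipschitz,

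$$h(v)\le h(c)+sR\|x\|=v\cdot x+s\|x\|^2+sR\|x\|.$$

It follows that

$$\phi(c)=\phi(v)\,e^{-sv\cdot x-s^2\|x\|^2/2}\le\phi(v)\,e^{-sh(v)+3s^2R^2/2}.$$

The map $T_s$ is injective. Because $K$ is a polytope, its Jacobian is one almost everywhere on $E$. By (5.1) and Gaussian concentration,

$$\gamma(E)\le e^{3s^2R^2/2}\,\mathbb Ee^{-sh(g)}\le e^{-sw+2s^2R^2}.$$

Now let $s\uparrow\varepsilon$.

If $\varepsilon w\le1/(8\pi)$, then (1.1) gives $2\varepsilon^2R^2\le\varepsilon w/2$. Hence $1-p(\varepsilon)\ge1-e^{-\varepsilon w/2}\ge\varepsilon w/3$. Larger values of $\varepsilon$ are covered because $p$ is nonincreasing.

(2) Let $\theta$ be an independent copy of $g$. By homogeneity of $h$,

$$\mathbb E\big[h(g+s\theta)-h(g)-s\,\theta\cdot x^\star(g)\big]=\big(\sqrt{1+s^2}-1\big)w\le\tfrac12s^2w.$$

The integrand is nonnegative. Dividing by $s^2/2$ and applying Fatou's lemma gives $\mathbb E\operatorname{tr}\nabla^2h(g)\le w$. In particular, $0\le w_{\mathrm s}\le w$.

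Set $\xi_\varepsilon:=(L_\varepsilon-1)/\varepsilon$. As $\varepsilon\downarrow0$, it converges almost everywhere to $\xi:=h-\operatorname{tr}\nabla^2h$. The product in the definition of $L_\varepsilon$ lies in $[0,1]$ and is at least $1-\varepsilon\operatorname{tr}\nabla^2h$. Thus, for $\varepsilon\le1$,

$$|\xi_\varepsilon(c)|\le\operatorname{tr}\nabla^2h(c)+(R\|c\|+R^2)\,e^{R\|c\|+R^2}.$$

The right side is $\gamma$-integrable, so $\xi_\varepsilon\to\xi$ in $L^1(\gamma)$. Also $\int\xi\,d\gamma=w_{\mathrm s}$.

For an agreement set $E_\varepsilon$ of a $1/\varepsilon$-Lipschitz map, Lemma 2.3 reads

$$\frac{1-\gamma(E_\varepsilon)}{\varepsilon}\ge\int_{E_\varepsilon}\xi_\varepsilon\,d\gamma, \tag{5.2}$$

with equality for $I_\varepsilon$. The right side tends to $w_{\mathrm s}$ whenever $\gamma(E_\varepsilon)\to1$. Theorem 2.2 therefore gives $(1-\gamma(I_\varepsilon))/\varepsilon\to w_{\mathrm s}$.

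Finally, choose $E_\varepsilon$ with $\gamma(E_\varepsilon)\ge p(\varepsilon)-\varepsilon^2$. Since $p(\varepsilon)\ge\gamma(I_\varepsilon)\to1$, inequality (5.2) gives $\liminf(1-p(\varepsilon))/\varepsilon\ge w_{\mathrm s}$. The matching upper bound follows from $p(\varepsilon)\ge\gamma(I_\varepsilon)$. ∎

**Proof of Lemma 3.1.** It suffices to treat the normalized set. Convexity and lower semicontinuity follow from (3.1), because an infimum of concave upper semicontinuous functions has the same two properties.

**Step 1: Quadratic bounds.** Let $|t|\le\frac12$, and put $r=t-\tau$ and $d=\operatorname{dist}(r,G_j)$. Then $|r|\le1$ and

$$q_{j,\tau}(t)=t^2+(a_{j+1}-1)r^2+4^{-j}-a_{j+1}d^2.$$

Let $k\in\{0,\dots,j\}$ be the largest integer with $|r|\le2^{-k}$. Then $d\le2^{-k}/(4j+8)$. If $k=j$, this gives $2d^2\le4^{-j}$. If $k<j$, then $2^{-k}<2|r|$, and

$$2d^2\le\frac{r^2}{2(j+2)^2}\le(a_{j+1}-a_j)r^2.$$

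Since $a_{j+1}<2$, in both cases

$$t^2+(a_j-1)(t-\tau)^2\le q_{j,\tau}(t)\le t^2+(a_{j+1}-1)(t-\tau)^2+4^{-j}.$$

Now fix $x\in K$ and write $t=e\cdot x$. Apply these inequalities at $e\cdot Z$, take expectations, and maximize over $Z\in\mathcal Z(x)$. Using $\frac12\le a_j-1<1$, we get

$$a_jV_e(x)+\tfrac12(t-\tau)^2\le F_{j,\tau}(x)-t^2\le a_{j+1}V_e(x)+(t-\tau)^2+4^{-j}. \tag{5.3}$$

Let $\tau_j$ be a point of $D_j$ nearest to $t$. Then $|t-\tau_j|\le2^{-j-1}$, so

$$F_{j,\tau_j}(x)-t^2\le a_{j+1}V_e(x)+\tfrac54\,4^{-j}. \tag{5.4}$$

The lower bound in (5.3) gives $\psi_e\le0$. Letting $j\to\infty$ in (5.4) gives $\psi_e\ge-V_e$.

**Step 2: Discarding candidates.** Retain the pairs $(j,\tau)$ with $j\le J$ and $|t-\tau|<4\cdot2^{-j}$. There are at most $8J$ of them. They include every pair with $j=1$, and each $(j,\tau_j)$ with $j\le J$.

If a discarded pair has $2\le j\le J$, then (5.3) and (5.4) give

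$$F_{j,\tau}(x)-t^2\ge a_jV_e(x)+8\cdot4^{-j}\ge F_{j-1,\tau_{j-1}}(x)-t^2.$$

If it has $j>J$, they give

$$F_{j,\tau}(x)-t^2\ge a_{J+1}V_e(x)\ge F_{J,\tau_J}(x)-t^2-\tfrac54\,4^{-J}.$$

The minimum over the retained pairs is thus within $\frac54\,4^{-J}$ of the infimum in (3.1). After rescaling, the error in $\psi_e$ is at most $\frac52R_0^24^{-J}$.

**Step 3: Evaluating one candidate.** Write $q_{j,\tau}(t)=\max_i(\alpha_it+\beta_i)$, with $|G_j|\le(j+1)(4j+9)$ pieces. Given $Z\in\mathcal Z(x)$, let $B_i$ be the event that $i$ is the first index attaining the maximum at $e\cdot Z$. Then $\lambda_i=\mathbb P(B_i)$ and $y_i=\mathbb E[Z\mathbf 1_{B_i}]$ are feasible for (3.2), with value $\mathbb Eq_{j,\tau}(e\cdot Z)$.

Conversely, a feasible point of (3.2) defines $Z\in\mathcal Z(x)$ by placing mass $\lambda_i$ at $y_i/\lambda_i$ whenever $\lambda_i>0$. For this $Z$, the expectation $\mathbb Eq_{j,\tau}(e\cdot Z)$ is at least the objective value. Hence (3.2) has optimal value $F_{j,\tau}(x)$. ∎

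**Proof of Lemma 3.2.** For $\alpha\in\mathbb R$, put

$$g_\alpha:=g\cos\alpha+\theta\sin\alpha,\qquad\theta_\alpha:=\theta\cos\alpha-g\sin\alpha.$$

Each pair $(g_\alpha,\theta_\alpha)$ has the law of $(g,\theta)$. We fix $(g,\theta)$ and bound the proportion of angles with $M(\bar c+g_\alpha,\theta_\alpha)>\lambda$. Define

$$f_z(\alpha):=(\bar c+g_\alpha)\cdot z,\qquad f:=\max_{z\in K}f_z,\qquad\rho:=\max_{z\in K}\sqrt{(g\cdot z)^2+(\theta\cdot z)^2}.$$

Then $f_z'(\alpha)=\theta_\alpha\cdot z$ and $|f_z''|\le\rho$. In particular, $f$ is $2\pi$-periodic and $f(\alpha)+\rho\alpha^2/2$ is convex. We claim that the proportion is at most $\rho/\lambda$. We may assume that $\Lambda:=\lambda-\rho>0$.

**Step 1: The contact set.** Let $A$ be the set of angles that maximize $f(\alpha)-\frac\Lambda2(\alpha-v)^2$ over $\mathbb R$ for some $v\in\mathbb R$. This set is closed and $2\pi$-periodic.

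Fix $\alpha\in A$, and let $x$ satisfy $f_x(\alpha)=f(\alpha)$. At $\alpha$, the function $f$ is touched from below by $f_x$ and from above by a parabola. It is therefore differentiable there, with

$$f'(\alpha)=\theta_\alpha\cdot x=\Lambda(\alpha-v).$$

So $v$ is determined by $\alpha$, and $v(\alpha)=\alpha-f'(\alpha)/\Lambda$ maps $A$ onto $\mathbb R$.

Let $\alpha<\alpha'$ lie in $A$. Adding their two maximality inequalities gives $v(\alpha)\le v(\alpha')$. Convexity of $f+\rho\alpha^2/2$ gives

$$v(\alpha')-v(\alpha)\le(1+\rho/\Lambda)(\alpha'-\alpha).$$

Hence $v$ is $\lambda/\Lambda$-Lipschitz. It commutes with translation by $2\pi$, so the image of $A\cap[0,2\pi)$ has measure at least $2\pi$. Thus $A$ occupies a proportion at least $\Lambda/\lambda=1-\rho/\lambda$ of each period.

**Step 2: Growth at a contact point.** For $\alpha\in A$, $z\in K$, and $s\in\mathbb R$,

$$f_z(\alpha)+sf_z'(\alpha)-\tfrac\rho2s^2\le f(\alpha+s)\le f(\alpha)+sf'(\alpha)+\tfrac\Lambda2s^2.$$

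Rearranging and maximizing over $s$ gives

$$\big(\theta_\alpha\cdot(z-x)\big)^2\le2\lambda\,(\bar c+g_\alpha)\cdot(x-z).$$

Therefore $M(\bar c+g_\alpha,\theta_\alpha)\le\lambda$ at every $\alpha\in A$ where it is defined. This proves the claim.

**Step 3: Averaging.** By Fubini's theorem, $\mathbb P(M(c,\theta)>\lambda)\le\mathbb E\rho/\lambda$. Since $0\in K$, a point attaining $\rho$ shows that $h(g_\alpha)\ge\rho\,(\cos(\alpha-\alpha_0))_+$ for some $\alpha_0$. The right side has average $\rho/\pi$ over a period. Taking expectations gives $\mathbb E\rho\le\pi w$. ∎

**Proof of Theorem 3.3.** Admissibility follows from Lemma 3.1, since $\sum_i(e_i\cdot x)^2=\|x\|^2$.

**Step 1: A sufficient condition.** Fix $c$ with $\mu(c)>0$. For $Z\in\mathcal Z(z)$,

$$\operatorname{Var}(e\cdot Z)\le\mathbb E\big(e\cdot(Z-x^\star)\big)^2\le2M(c,e)\,\Delta(z).$$

With $\Sigma:=\sum_iM(c,e_i)$, Lemma 3.1 gives $-2\Sigma\,\Delta\le\widehat\psi\le0$. Thus $\widehat\psi(x^\star)=0$, and

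$$\mathrm{ER}(\varepsilon)\text{ occurs whenever }2\varepsilon\Sigma\le1. \tag{5.5}$$

Since $M(c,e_i)\le1/\mu(c)$, this proves that $\bar\varepsilon(c)\ge\mu(c)/(2n)$.

**Step 2: Moments over the direction.** The function $\theta\mapsto\sqrt{M(c,\theta)}$ is the seminorm $\sup_u|\theta\cdot u|$, where $u$ ranges over the bounded set of vectors $(z-x^\star)/\sqrt{2\Delta(z)}$. Let $\overline M(c):=\mathbb E_\theta M(c,\theta)$ for a standard Gaussian $\theta$. The squared Lipschitz constant of the seminorm is

$$\sup_u\|u\|^2=\sup_u\mathbb E_\theta(\theta\cdot u)^2\le\overline M.$$

The Poincaré inequality therefore gives

$$\operatorname{Var}_\theta M\le4\overline M^2,\qquad\mathbb E_\theta M^2\le5\overline M^2. \tag{5.6}$$

By Cantelli's inequality, $\mathbb P_\theta(M>\overline M/2)\ge1/17$. Theorem 2.2 ensures that $\mu(c)>0$ almost surely, so Lemma 3.2 yields

$$\mathbb P\big(\overline M(c)>\lambda\big)\le17\,\mathbb P\big(M(c,\theta)>\lambda/2\big)\le\frac{34\pi w}{\lambda}. \tag{5.7}$$

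**Step 3: Summing over the basis.** Each $e_i$ has the law of $\theta/\|\theta\|$, which is independent of $\|\theta\|$. The function $M(c,\cdot)$ is homogeneous of degree two, and $\mathbb E\|\theta\|^4\ge n^2$. By the Cauchy–Schwarz inequality and (5.6),

$$\mathbb E[\Sigma^2\mid c]\le n^2\,\mathbb E[M(c,e_1)^2\mid c]\le\mathbb E_\theta M^2\le5\overline M^2.$$

By the Lipschitz bound in Step 2, rounding the basis increases $\sqrt\Sigma$ by at most $\sqrt{\overline M}/50$. With or without rounding, Minkowski's inequality then gives

$$\mathbb E[\Sigma^2\mid c]\le\big(5^{1/4}+\tfrac1{50}\big)^4\,\overline M^2\le5.3\,\overline M^2.$$

Combining (5.5), Markov's inequality, and (5.7), we conclude that

$$\mathbb P(\mathrm{ER}^c(\varepsilon))\le\mathbb E\min\{1,\,21.2\,\varepsilon^2\overline M^2\}\le\int_0^1\frac{34\pi\sqrt{21.2}\,\varepsilon w}{\sqrt s}\,ds<1000\,\varepsilon w.$$

∎

**Proof of Theorem 4.1.**

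**Step 1: Admissibility.** For $x\in K$ and $1\le k\le n$, define

$$W_k(x):=\inf\big\{\operatorname{tr}(U^TS(x)U)\ \big|\ U\in\mathbb R^{m\times m},\ \operatorname{tr}(A_iU)=\delta_{ik}\text{ for }1\le i\le n\big\}.$$

This has the form of a quantum Cramér–Rao bound for the state $S(x)$; compare [15]. The matrix $U$ need not be symmetric. The constraints are feasible by linear independence, so $0\le W_k<\infty$.

If $S(x)\succ0$, the minimizer is $U=S(x)^{-1}\sum_jy_jA_j$, where $y$ is the $k$th column of $H(x)^{-1}$. Hence $W_k(x)=(H(x)^{-1})_{kk}$.

By (4.1), the feasible matrices are exactly those of the form $U_0-\tau I$, where $\tau\in\mathbb R$ and $U_0$ is feasible with $\operatorname{tr}(A_0U_0)=0$. For such $U_0$ we have $\operatorname{tr}(S(x)U_0)=x_k$, and so

$$\operatorname{tr}(U^TS(x)U)=\operatorname{tr}(U_0^TS(x)U_0)-2\tau x_k+\tau^2.$$

Minimizing over $\tau$ gives

$$W_k(x)+x_k^2=\inf_{U_0}\operatorname{tr}(U_0^TS(x)U_0),$$

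an infimum of affine functions of $x$. Therefore $-\frac12\sum_kW_k$ is admissible. It agrees with (4.2) where $S(x)\succ0$, and a closed convex function is the closure of its restriction to the interior of its domain. It thus equals $\psi_S$ on $K$.

**Step 2: The threshold.** Let $y$ be the $k$th column of $\Gamma^{-1}$, and put $B=\sum_jy_jA_j$. The matrix $U=YB$ is feasible for $W_k$. For $z\in K$,

$$Y^{1/2}S(z)Y^{1/2}\preceq\operatorname{tr}(YS(z))\,I=\Delta(z)\,I.$$

It follows that

$$W_k(z)\le\operatorname{tr}(BYS(z)YB)\le\Delta(z)\operatorname{tr}(BYB)=\Delta(z)\,(\Gamma^{-1})_{kk}.$$

Summing over $k$ gives $-\frac12\operatorname{tr}(\Gamma^{-1})\,\Delta\le\psi_S\le0$. For $\varepsilon\le2/\operatorname{tr}(\Gamma^{-1})$, the function $\Delta+\varepsilon\psi_S$ is therefore nonnegative and vanishes at every solution of $P_0$. Its minimizer is unique, so $\mathrm{ER}(\varepsilon)$ occurs.

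**Step 3: Nonsingularity.** Suppose that $x^\star$ is unique and $Y$ is strictly complementary. Let $\Gamma d=0$ and $B=\sum_id_iA_i$. Then $\|Y^{1/2}B\|_F^2=d^T\Gamma d=0$, so

$$\operatorname{range}B\subset\ker Y=\operatorname{range}S(x^\star).$$

Since $B$ is symmetric, $S(x^\star)\pm tB\succeq0$ for small $t>0$. Thus $x^\star\pm td\in K$. The point $x^\star$ is extreme, so $d=0$.

**Step 4: Almost every cost.** Drusvyatskiy and Lewis [7] prove that, for a proper convex function $f$ and almost every $c$, each minimizer $x$ of $f(x)-c\cdot x$ satisfies $c\in\operatorname{relint}\partial f(x)$. Applied to the indicator of $K$, this gives $c\in\operatorname{relint}N(x^\star)$ for almost every $c$.

By strict feasibility, $N(x^\star)$ is the image of the cone $\{Y\succeq0\mid YS(x^\star)=0\}$ under $Y\mapsto-(\operatorname{tr}(A_iY))_{i=1}^n$. A linear map carries the relative interior of a convex set onto the relative interior of its image [21, Theorem 6.6]. Hence $c$ is the image of a matrix $Y\succeq0$ with $\ker Y=\operatorname{range}S(x^\star)$. This is a strictly complementary dual solution, and Steps 2 and 3 apply. ∎

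## 6. Discussion

Every compact convex set has a strongly convex regularizer that is exact for almost every cost. For a Gaussian cost, its strength can be of the order of the inverse Gaussian width. On polytopes this order is the best possible, and a regularizer computable in polynomial time attains it.

These results concern stability and exactness, and they do not give a faster method for solving $P_0$. Evaluating $\widehat\psi$ requires programs larger than $P_0$ itself. The regularizer $\psi_S$ needs only linear algebra at interior points, but its guarantee depends on a dual solution, and we have not bounded that guarantee in terms of $w$. Is there a closed-form regularizer with threshold of order $1/w$ on every spectrahedron?

For curved sets, our converse holds only to first order in $\varepsilon$, and the threshold can be much larger than $1/w$. On the unit ball it equals $\|g\|$, while $1/w$ is of order $n^{-1/2}$. When $w_{\mathrm s}=0$, the optimal failure probability is $o(\varepsilon)$. Determining its exact order from the facial structure of $K$ remains open.
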